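\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\rm(\roman*)}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathcal G}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf The Shape of the Sinc Integral:\\ the Borwein--Borwein--Leonard Conjecture\\ in Every Dimension}
\author{Claude}
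\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the shape of
$I_a(p):=p^{a/2}\int_0^\infty|\sin x/x|^p\,x^{a-1}\diff x$ on $(a,\infty)$, for every real dimension $a>0$. We first prove that $I_a$ is strictly convex up to a unique inflection point and strictly concave beyond it, and that its only critical point is its global minimizer. The case $a=1$ is a 2010 conjecture of Borwein, Borwein and Leonard; there we place the minimizer in $(3,4)$ and the inflection point in $(4,5)$. We then show that $I_a$ is a strictly convex function of $1/p^2$, on the whole interval if $a\ge1$ and for $p\ge2$ if $a<1$. Finally, we sharpen Ball's integral inequality, find the best constant in Khinchin's inequality on the sphere of $\RR^3$ for moments of order in $(-2,-1]$, and show that the volumes of the central diagonal sections of the unit cubes form a concave sequence from dimension five on.
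\end{abstract}

\section{Introduction}

Arag\'on Artacho, Borwein, Mart\'in-M\'arquez and Yao end their tour of convex analysis \cite[\S5.4]{ABMY} with a challenge about the function
\[
I(p):=\sqrt p\int_0^\infty\Big|\frac{\sin x}{x}\Big|^p\diff x\qquad(p>1).
\]
They ask for a proof that it is a difference of convex functions (see also \cite{BacBor}). Taken literally, this holds for any $C^2$ function on an interval: one integrates the positive and negative parts of the second derivative twice. The substantial question is where $I$ is convex and where it is concave. On numerical evidence, D.~Borwein, J.~M.~Borwein and Leonard \cite{BBL} had proposed the following answer.

\begin{quotation}
\noindent\emph{The function $I$ increases to the right of a global minimizer, found near $3.36$, and it is concave to the right of an inflection point, found near $4.469$.}
\end{quotation}

The function $I$ is basic in convex geometry. Ball's theorem \cite{Ball} on the largest hyperplane section of a cube rests on his inequality $I(p)\le I(2)$ for $p\ge2$, which Nazarov and Podkorytov \cite{NP} reproved with distribution functions. The limit $\sqrt{3\pi/2}$ of $I$ and its expansion at infinity are studied in \cite{BBL,KOS}. K\"onig and Koldobsky \cite{KK} showed that $I$ is at most this limit for $p\ge9/4$, and that it is convex on a short interval around $2$. In a real dimension $a>0$, the corresponding function and its limit at infinity are
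\begin{equation}\label{e:def}
I_a(p):=p^{a/2}\int_0^\infty\Big|\frac{\sin x}{x}\Big|^p x^{a-1}\diff x\quad(p>a),
\qquad L_a:=\tfrac12\,6^{a/2}\,\Gamma(a/2).
\end{equation}
For $0<a<1$, Chasapis, K\"onig and Tkocz \cite{CKT} proved that $I_a(p)\le\max\{I_a(2),L_a\}$ when $p\ge2$, and they derived sharp Khinchin inequalities from this.

We prove the conjecture, and we do so in every dimension.

\begin{theorem}[Shape theorem]\label{t:main}
Let $a>0$. There are numbers $a<p_1<p_2<\infty$, depending on $a$, such that the following hold.
\begin{enumerate}
\item $I_a''>0$ on $(a,p_2)$ and $I_a''<0$ on $(p_2,\infty)$.
\item $I_a'<0$ on $(a,p_1)$ and $I_a'>0$ on $(p_1,\infty)$.
\item If $a=1$, then $3<p_1<4<p_2<5$.
\end{enumerate}
\end{theorem}

The integral inequalities of \cite{Ball} and \cite{CKT} both follow at once from (ii). The decimals $3.36$ and $4.469$ remain the numerical values of \cite{BBL}; we prove that the two points exist, are unique, and lie in the intervals given in (iii). No step relies on machine computation.

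\subsection{Preliminaries}

Throughout, $a>0$ is fixed and $p>a$. We write $\sinc x:=(\sin x)/x$ and
\[
b:=\frac a2,\qquad \lambda:=p-a,\qquad \phi(x):=-\log|\sinc x|,\qquad D:=p\,\frac{\mathrm d}{\mathrm dp}.
\]
We split $I_a=M+S$ into the contributions of the \emph{main lobe} and of the \emph{side lobes}:
\[
M(p):=p^b\int_0^\pi e^{-p\phi(x)}x^{a-1}\diff x,\qquad
S(p):=p^b\int_\pi^\infty e^{-p\phi(x)}x^{a-1}\diff x .
\]
Both integrals are Laplace transforms, so they are analytic for $p>a$ and may be differentiated under the integral sign. Since $\phi\ge\log\pi>8/7$ on $(\pi,\infty)$, the function $S$ and its derivatives decay exponentially as $p\to\infty$. Note that $p^2\,\mathrm d^2/\mathrm dp^2=D^2-D$. The words \emph{increasing} and \emph{decreasing} are meant in the weak sense, and $\psi:=\Gamma'/\Gamma$.

We use two classical facts.

\begin{fact}[Chebyshev]\label{f:cheb}
Two increasing functions of the same real random variable have nonnegative covariance, whenever it is defined.
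\end{fact}

\begin{fact}[Wallis integral]\label{f:wallis}
The function
\[
c(p):=\frac2\pi\int_0^{\pi/2}\cos^pw\diff w=\frac{\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(\frac p2+1)}\qquad(p>0)
\]
is decreasing, with $c(3)=\frac4{3\pi}$, $c(4)=\frac38$ and $c(6)=\frac5{16}$. Moreover,
\[
-\frac{c'(p)}{c(p)}=\tfrac12\Big(\psi\big(\tfrac p2+1\big)-\psi\big(\tfrac{p+1}2\big)\Big)=\int_0^1\frac{s^p}{1+s}\diff s .
\]
\end{fact}

Jensen's inequality for the density $(p+1)s^p$ on $(0,1)$ now gives
\begin{equation}\label{e:beta}
-\frac{c'(p)}{c(p)}\ \ge\ \beta(p):=\frac{p+2}{(p+1)(2p+3)} .
\end{equation}
On clearing denominators one sees that
\begin{equation}\label{e:beta2}
\beta(p)>\frac1{2p+2}\quad(p>0),\qquad p\,\beta(p)\ge\frac8{21}\quad(p\ge2).
\end{equation}

\subsection{Structure of this paper}

In Section~\ref{s:main} we write $p^2M''$ as a difference of two positive terms. We show that their ratio is monotone and that the subtracted term decays no faster than $p^{-5/3}$. In Section~\ref{s:side} we show that $p^2S''$ decays faster than $p^{-5/3}$, except in a small range of parameters where it outweighs the subtracted term. Section~\ref{s:shape} contains the proof of Theorem~\ref{t:main} and of the convexity in $1/p^2$. Section~\ref{s:app} is devoted to applications.

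\section{The main lobe}\label{s:main}

\subsection{A differential system}

As in the distribution function method \cite{NP} and in Laplace's method (see \cite{BFG}), we take $t=\phi(x)$ as the variable. The map $\phi$ is an increasing bijection from $(0,\pi)$ onto $(0,\infty)$. Let $x(t)$ be its inverse. In this subsection primes denote derivatives in $t$. Set
\[
z:=x^2,\qquad y:=1-x\cot x>0,\qquad u:=\frac zy>0,\qquad v:=-\frac{u'}u .
\]
We have $x\,\mathrm d\phi/\mathrm dx=y$ and $x\,\mathrm dy/\mathrm dx=x^2+y^2-y$. Hence $z'=2u$ and $y'=u+y-1$. Differentiating $z=uy$ gives the first identity below, and comparing the two formulas for $y'$ gives the second. The third is obtained by differentiating the second.
\begin{equation}\label{e:ode}
y'=2+vy,\qquad y(1-v)=3-u,\qquad yv'=2+v-2uv .
\end{equation}
Inverting $t=\frac z6+\frac{z^2}{180}+\frac{z^3}{2835}+\cdots$ yields $z=6t-\frac65t^2+\frac4{175}t^3+\cdots$. Thus, near $t=0$,
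\begin{equation}\label{e:series}
u=3-\tfrac65t+O(t^2),\quad uv=\tfrac65-\tfrac{12}{175}t+O(t^2),\quad v=\tfrac25+\tfrac{24}{175}t+O(t^2).
\end{equation}

\begin{lemma}[Two barriers]\label{l:barrier}
For all $t>0$ we have $(2+u)v>2$ and $uv<\frac65$. Consequently,
\[
3-\tfrac65t<u<3,\qquad \tfrac25<v<1,\qquad 0<v'<v(1-v).
\]
\end{lemma}

\begin{proof}
By \eqref{e:series}, both inequalities hold for small $t>0$. Suppose that one of them fails for the first time at $t_0$. On $(0,t_0]$ we have $v\ge2/(2+u)>0$, so $u<3$ and $v>\frac25$. By \eqref{e:ode}, also $v<1$ there.

If $(2+u)v=2$ at $t_0$, then \eqref{e:ode} gives $yv'=v(3-u)$, that is, $v'=v(1-v)$. Since $2(1-v)=uv$ at this point,
\[
\big((2+u)v\big)'=2(1-v)-uv^2=uv(1-v)>0,
\]
which contradicts the choice of $t_0$. If $uv=\frac65$ at $t_0$, then $yv'=v-\frac25$ and $y(1-v)=\frac3v(v-\frac25)$. So $v'=\frac13v(1-v)$ and $(uv)'=\frac13uv(1-4v)<0$, again a contradiction.

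The bounds on $u$ and $v$ now hold for all $t>0$; the lower bound on $u$ comes from $u'=-uv$. Inserting the two inequalities in the last identity of \eqref{e:ode} gives $v-\frac25<yv'<v(3-u)=yv(1-v)$.
\end{proof}

The derivatives of $M$ will be expressed through
\[
r:=\frac zt,\qquad \eps:=\frac{2t}y,\qquad \delta:=1-\eps,\qquad m:=tv,\qquad B:=(t\delta)'.
\]
From $z'=2z/y$ and \eqref{e:ode} we obtain
\begin{equation}\label{e:delta}
tr'=-\delta r,\qquad t\delta'=-t\eps'=\eps(m-\delta),\qquad B=\delta^2+\eps m .
\end{equation}
As $t\to0$ we have $r\to6$, $\eps\to1$ and $B/t\to\frac25$.

\begin{lemma}\label{l:est}
The function $y/t$ is increasing, and for all $t>0$ the following hold.
\begin{enumerate}
\item $0<\delta<1$ and $m\ge\dfrac{6\delta}{3-\delta}>2\delta$. In particular, $r$ is decreasing and $r<6$.
\item $tv'/v<\frac23$.
\item $v\le1-\frac35\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
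Since $y'=2+vy$ is increasing and $y(0)=0$, the function $y/t$ is increasing. Let $\eta:=y-2t=\delta y$, so that $\eta(0)=0$ and $\eta'=vy>0$.

(i): Since $\eta>0$, we have $0<\delta<1$. The function $\eta'/t$ is increasing, hence so is $\eta/t^2$, and therefore $\int_0^t\eta\le t\eta/3$. As $v$ is increasing,
\[
\eta=\int_0^tvy\le v\Big(t^2+\frac{t\eta}3\Big).
\]
Dividing by $y$ gives $\delta\le m(\frac\eps2+\frac\delta3)=\frac16m(3-\delta)$.

(ii): By \eqref{e:ode} and Lemma~\ref{l:barrier}, $\eta'=y+u-3\ge\eta+\frac45t$. Hence $\eta\ge\frac45(e^t-1-t)$. Using $t^2\ge4t-4$ and $t^3\ge12t-16$, we find
\[
\frac y{t^2}\ge\frac2t+\frac25+\frac{2t}{15}+\frac{t^2}{30}+\frac{t^3}{150}
\ge\frac2t+\frac4{25}+\frac{26t}{75}\ge\frac4{25}+2\sqrt{\frac{52}{75}}>\frac95 .
\]
Thus $tv'/v<t(1-v)=t(3-u)/y<\frac65t^2/y<\frac23$.

(iii): By Lemma~\ref{l:barrier}, $(\log(1-v))'>-v$. By \eqref{e:delta} and (i), $(\log\eps^2)'=-2(m-\delta)/t<-v$. So $(1-v)/\eps^2$ increases from its initial value $\frac35$.
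\end{proof}

The next result does not involve $a$, which is why all dimensions can be treated together.

\begin{proposition}\label{p:B}
The following hold on $(0,\infty)$.
\begin{enumerate}
\item $\delta^2/B$ is increasing.
\item $t^{-5/3}B$ is decreasing.
\item $B\le\frac23t$, \ $\delta\le\frac13t$ \ and \ $t\delta'\le\frac53\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): We have $B/\delta^2=1+\eps m/\delta^2$, and \eqref{e:delta} gives
\[
t\Big(\log\frac{\eps m}{\delta^2}\Big)'=1+\frac{tv'}v-\Big(\frac m\delta-1\Big)(2-\delta).
\]
By Lemma~\ref{l:est}(i), the last product is at least $(6-\delta-\delta^2)/(3-\delta)\ge2$. By Lemma~\ref{l:est}(ii), the right side is therefore negative.

(ii): By \eqref{e:delta} and Lemma~\ref{l:est},
\[
tB'=\eps m\Big(1+\frac{tv'}v\Big)-\eps(m-\delta)(m-2\delta)\le\tfrac53\eps m\le\tfrac53B .
\]

(iii): Since $\delta<m/2$, Lemma~\ref{l:est}(iii) yields
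\[
\frac Bt\le v\Big(\eps+\frac\delta2\Big)\le\tfrac12(1+\eps)\big(1-\tfrac35\eps^2\big).
\]
The cubic $(1+\eps)(1-\frac35\eps^2)$ is concave on $[0,1]$, with value $\frac{51}{40}$ and slope $-\frac1{20}$ at $\frac12$. So it is at most $\frac{52}{40}<\frac43$, and $B\le\frac23t$. Integrating gives $\delta\le\frac13t$. Finally, (ii) implies $t\delta=\int_0^tB\ge\frac38tB$, that is, $\delta+t\delta'\le\frac83\delta$.
\end{proof}

\subsection{The derivatives of the main lobe}

For a function $g$ of $t$ with at most polynomial growth, define
\begin{equation}\label{e:G}
\GG[g](p):=\frac12\int_0^\infty(g\,r^b)\Big(\frac sp\Big)\,s^be^{-s}\diff s
=\frac{p^{b+1}}2\int_0^\infty g\,z^be^{-pt}\diff t .
\end{equation}

\begin{proposition}[Main lobe]\label{p:main}
We have $M(p)\to L_a$ as $p\to\infty$, and
\begin{equation}\label{e:M}
DM=\GG[\delta],\qquad p^2M''=b\,\GG[\delta^2]-\GG[B].
\end{equation}
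Moreover, the following hold.
\begin{enumerate}
\item $\GG[\delta^2]/\GG[B]$ is decreasing in $p$ and tends to $0$ as $p\to\infty$.
\item $p^{5/3}\,\GG[B]$ is positive and increasing in $p$.
\item $p\,\GG[B]\le\frac13\,6^b\,\Gamma(b+2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Integration by parts gives
\[
M(p)=\frac{p^{b+1}}a\int_0^\infty z^be^{-pt}\diff t=\frac1b\,\GG[1](p).
\]
By dominated convergence this tends to $6^b\Gamma(b+1)/a=L_a$. Differentiating the first integral in \eqref{e:G} and using $tr'=-\delta r$, we get
\begin{equation}\label{e:DG}
D\GG[g]=\GG[b\delta g-tg']\qquad\text{for }g=1\text{ and }g=\delta .
\end{equation}
This is legitimate because $r$, $\delta$ and $t\delta'$ are bounded. Now \eqref{e:M} follows.

(i): The ratio is the mean of $\delta^2/B$ for the probability density proportional to $Bz^be^{-pt}$. Its derivative in $p$ is minus the covariance of $t$ and $\delta^2/B$. This derivative is nonpositive by Proposition~\ref{p:B}(i) and Fact~\ref{f:cheb}. As $p\to\infty$, Proposition~\ref{p:B}(iii) gives $\GG[\delta^2]=O(p^{-2})$, and dominated convergence gives $p\,\GG[B]\to\frac156^b\Gamma(b+2)$.

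(ii): The positive function $t^{-5/3}Br^b$ is decreasing. Insert it in the first integral in \eqref{e:G}.

(iii): Use $B\le\frac23t$ and $r<6$.
\end{proof}

\section{The side lobes}\label{s:side}

The side lobes need not be examined one by one. It is enough to bound their total mass and the mean of $\phi$ over them. For the moment, regard $p>0$ and $\lambda>0$ as independent, and set
\[
N(p,\lambda):=\int_\pi^\infty|\sin x|^p\,x^{-\lambda-1}\diff x,\qquad x_k:=\big(k+\tfrac12\big)\pi .
\]
We write $\langle g\rangle$ for the mean of $g$ for the probability density $|\sin x|^px^{-\lambda-1}/N$ on $(\pi,\infty)$.

\begin{lemma}[Mass and mean]\label{l:side}
For all $p,\lambda>0$,
\begin{equation}\label{e:N}
c(p)\,x_1^{-\lambda}\Big(\frac1\lambda+\frac13\Big)\le\pi c(p)\sum_{k\ge1}x_k^{-\lambda-1}\le N(p,\lambda)\le\frac{c(p)}{\lambda\pi^\lambda}
\end{equation}
and
\begin{equation}\label{e:mean}
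\langle\phi\rangle\ge\log\pi+\frac1\lambda+\beta(p).
\end{equation}
\end{lemma}

\begin{proof}
Folding each lobe about its midpoint gives
\begin{equation}\label{e:fold}
N=\int_0^{\pi/2}W(w)\cos^pw\diff w,\qquad
W(w):=\sum_{k\ge1}\big((x_k+w)^{-\lambda-1}+(x_k-w)^{-\lambda-1}\big).
\end{equation}
By convexity of $x^{-\lambda-1}$, the function $W$ is increasing. The bound $W\ge W(0)$ gives the middle inequality of \eqref{e:N}, and the trapezoidal rule for a convex function gives the first. Next, apply Fact~\ref{f:cheb} to $W(w)$ and $-\log\cos w$, for the density proportional to $\cos^pw$. Together with \eqref{e:beta}, this yields
\begin{equation}\label{e:mean1}
\langle-\log|\sin x|\rangle\ge-c'(p)/c(p)\ge\beta(p).
\end{equation}

It remains to treat $\log x$. Let $\omega(w):=-\frac{\mathrm d}{\mathrm dw}\cos^p(\pi w)\ge0$ on $(0,\frac12)$. For $s>0$, summing a geometric series and integrating by parts gives
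\[
\int_1^\infty|\sin\pi\rho|^pe^{-s\rho}\diff\rho
=\frac{e^{-s}}{\sinh(s/2)}\int_0^{1/2}\cos^p(\pi w)\cosh(sw)\diff w=\frac{e^{-s}}s\,H(s),
\]
where
\[
H(s):=\int_0^{1/2}\frac{\sinh(sw)}{\sinh(s/2)}\,\omega(w)\diff w .
\]
Since $s\coth s$ is increasing, $H$ is decreasing. Also $H(0+)=c(p)$. Substitute $x=\pi\rho$ in $N$ and use $\Gamma(\lambda+1)\rho^{-\lambda-1}=\int_0^\infty s^\lambda e^{-s\rho}\diff s$. The result is
\[
\lambda\pi^\lambda N(p,\lambda)=\frac1{\Gamma(\lambda)}\int_0^\infty H(s)\,s^{\lambda-1}e^{-s}\diff s .
\]
The right side is at most $c(p)$, which completes \eqref{e:N}. Its derivative in $\lambda$ is the covariance of $H(s)$ and $\log s$ for a gamma distribution, so it is nonpositive by Fact~\ref{f:cheb}. Hence
\[
\langle\log x\rangle=-\frac{\partial}{\partial\lambda}\log N\ge\log\pi+\frac1\lambda .
\]
Adding \eqref{e:mean1} proves \eqref{e:mean}.
\end{proof}

From now on $\lambda=p-a$ again, so that $S=p^bN$. Put
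\[
Y:=p\phi-b>0,\qquad \mu:=\langle Y\rangle .
\]
We have $D(p^be^{-p\phi})=-Yp^be^{-p\phi}$ and $DY=Y+b$. Therefore
\begin{gather}
DS=-S\mu,\qquad p^2S''=S\,\langle Y^2-b\rangle\ge S\,(\mu^2-b),\label{e:S}\\
\big(D+\tfrac53\big)(p^2S'')=-S\,\big\langle Y^3-\tfrac{11}3Y^2-3bY+\tfrac53b\big\rangle .\label{e:S3}
\end{gather}
By \eqref{e:mean},
\begin{equation}\label{e:mu}
\mu\ge p\log\pi+\frac p\lambda+p\beta(p)-b>1+\tfrac87\lambda+\frac a\lambda+\tfrac97b+p\beta(p).
\end{equation}
In particular $\mu^2>b$, so $S''>0$ on $(a,\infty)$.

\begin{proposition}[Side lobes]\label{p:side}
Suppose that $a\ge1$ or $p\ge a+2$. Then $\mu>\frac{11}3+\frac7{10}b$, and $p^{5/3}\cdot p^2S''$ has negative derivative at $p$.
\end{proposition}

\begin{proof}
If $\lambda\ge2$, then \eqref{e:mu} and \eqref{e:beta2} give $\mu>1+\frac{16}7+\frac8{21}+\frac97b=\frac{11}3+\frac97b$. If $a\ge1$, then
\[
\tfrac87\lambda+\frac a\lambda\ge2\sqrt{8/7}>2.13,\qquad
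\big(\tfrac97-\tfrac7{10}\big)b>0.29,\qquad p\beta(p)>0.25,
\]
so $\mu>3.67+\frac7{10}b$. This proves the first assertion.

Since $Y>0$, Fact~\ref{f:cheb} gives $\langle Y^3\rangle\ge\mu\langle Y^2\rangle$. Also $\langle Y^2\rangle\ge\mu^2$. So the mean in \eqref{e:S3} is at least
\[
\big(\mu-\tfrac{11}3\big)\mu^2-3b\mu+\tfrac53b\ \ge\ b\big(\tfrac7{10}\mu^2-3\mu+\tfrac53\big).
\]
The last quadratic is positive at $\mu=\frac{11}3$ and increasing beyond it.
\end{proof}

In the remaining range the side lobes simply dominate.

\begin{proposition}\label{p:small}
If $a<1$ and $a<p\le a+2$, then $p^2S''>\GG[B]$. Hence $I_a''(p)>0$.
\end{proposition}

\begin{proof}
Here $b<\frac12$, $\lambda\le2$ and $p<3$. Thus $a/\lambda\ge b$ and $\beta(p)>\frac18$, and \eqref{e:mu} gives
\[
\mu>1+\tfrac87p+\tfrac18p>\kappa+\tfrac52b,\qquad\text{where }\kappa:=1+\tfrac54\lambda\in\big(1,\tfrac72\big].
\]
On this interval $5\kappa-1\ge\frac43\kappa^2$, so $\mu^2-b\ge\kappa^2(1+\frac43b)$.

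We also have $c(p)\ge\frac4{3\pi}$ and $\Gamma(b+2)\le b+1$. The function $p^{b+1}/(p-2b)$ is least at $p=2b+2$, so $p^{b+1}/\lambda\ge2^b(b+1)$. Combining these bounds with \eqref{e:S}, \eqref{e:N} and Proposition~\ref{p:main}(iii), we obtain
\[
\frac{p^2S''}{\GG[B]}\ \ge\ \frac4\pi\cdot\Big[3^{-b}\big(1+\tfrac43b\big)\Big]\cdot
\Big[\big(\tfrac{3\pi}2\big)^{-\lambda}\big(1+\tfrac\lambda3\big)\big(1+\tfrac54\lambda\big)^2\Big].
\]
Both brackets are log-concave, so their minima over $b\in[0,\frac12]$ and $\lambda\in[0,2]$ occur at endpoints. These minima are $\frac5{3\sqrt3}>0.96$ and $\frac{245}{27\pi^2}>0.91$. The product therefore exceeds $1$, and \eqref{e:M} gives $I_a''(p)>0$.
\end{proof}

\section{The shape of the integral}\label{s:shape}

\subsection{Uniqueness of the inflection point and of the minimizer}

\begin{proof}[Proof of Theorem~\ref{t:main}(i) and (ii)]
Let $J:=(a,\infty)$ if $a\ge1$, and $J:=[a+2,\infty)$ if $a<1$. By \eqref{e:M}, the sign of $I_a''$ is that of
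\[
Q:=\frac{p^2I_a''}{\GG[B]}=b\,\frac{\GG[\delta^2]}{\GG[B]}+\frac{p^{5/3}\cdot p^2S''}{p^{5/3}\,\GG[B]}-1 .
\]
The first term is decreasing by Proposition~\ref{p:main}(i). In the second term, the numerator is positive and strictly decreasing on $J$ by Proposition~\ref{p:side}, while the denominator is positive and increasing by Proposition~\ref{p:main}(ii). So $Q$ is strictly decreasing on $J$. Since $S''$ decays exponentially, $Q\to-1$ as $p\to\infty$.

If $a\ge1$, then $Q\to+\infty$ as $p\downarrow a$, by \eqref{e:N} and \eqref{e:S}. If $a<1$, then $Q>0$ on $(a,a+2]$ by Proposition~\ref{p:small}. In both cases $Q$ has exactly one zero $p_2$, and (i) follows.

On $[p_2,\infty)$ the function $I_a$ is strictly concave and has the finite limit $L_a$. Hence $I_a'>0$ there. On $(a,p_2]$ the derivative $I_a'$ is strictly increasing. It takes negative values, because $I_a\to+\infty$ as $p\downarrow a$. This proves (ii).
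\end{proof}

\begin{remark}
For $a\le2$ we have $M''<0$, by \eqref{e:M} and $B>\delta^2$. So $I_a=S-(-M)$ is a difference of two explicit strictly convex functions. For $a=1$ this is a natural answer to the challenge in \cite{ABMY}: the side lobes are convex and the main lobe is concave.\qede
\end{remark}

\subsection{Locating the two points when $a=1$}

In this subsection $a=1$, $b=\frac12$ and $L:=L_1=\sqrt{3\pi/2}=2.1708\ldots$. By \eqref{e:M} and \eqref{e:delta},
\[
-p^2M''=\GG\big[\tfrac12\delta^2+\eps m\big].
\]
If $g\sqrt r=\sqrt6\,t^k$, then $\GG[g]$ equals
\begin{equation}\label{e:mom}
\frac{3L}{4p},\qquad\frac{15L}{8p^2},\qquad\frac{105L}{16p^3}\qquad\text{for }k=1,2,3,\text{ respectively.}
\end{equation}

\begin{lemma}\label{l:one}
Let $a=1$. Then the following hold.
\begin{enumerate}
\item $-M''(p)>0.55\,p^{-3}$ for $p\ge4$, and $-M''(p)>0.57\,p^{-3}$ for $p\ge5$.
\item $-16M''(4)<0.197$ and $3M'(3)<0.147$.
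\end{enumerate}
\end{lemma}

\begin{proof}
Since $\eps=2u/r$, we have two expressions for the same quantity:
\begin{equation}\label{e:two}
\eps m\sqrt r=\frac{2t\,uv}{\sqrt r}=t\sqrt{2uv\cdot\eps v}\,.
\end{equation}

(i): For $t\le\frac52$, Lemma~\ref{l:barrier} gives
\[
uv>\frac{2u}{2+u}\ge\frac65\cdot\frac{1-\frac25t}{1-\frac6{25}t}\ge\tfrac65\big(1-\tfrac25t\big)\big(1+\tfrac6{25}t\big).
\]
For $t>\frac52$ the last expression is negative, so it is a lower bound for $uv$ for all $t$. By \eqref{e:two} and $r<6$, we get $\eps m\sqrt r\ge\frac25\sqrt6\,\big(t-\frac4{25}t^2-\frac{12}{125}t^3\big)$. Then \eqref{e:mom} yields
\[
-p^3M''(p)\ge\frac{3L}{10}\Big(1-\frac2{5p}-\frac{21}{25p^2}\Big).
\]
The right side is increasing, and it equals $0.551\ldots$ at $p=4$ and $0.577\ldots$ at $p=5$.

(ii): By Lemma~\ref{l:est}(iii), $\eps v\le\eps-\frac35\eps^3<\frac12$. So \eqref{e:two} and $uv<\frac65$ give $\eps m\sqrt r\le\sqrt6\,t/\sqrt5$. Also $\frac12\delta^2\le\frac1{18}t^2$. Hence
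\[
-16M''(4)\le L\Big(\frac3{16\sqrt5}+\frac5{768}\Big)<0.197 .
\]
Next, $v'<\frac14$ gives $v\le\frac25+\frac14t$. Since $y/t$ is increasing,
\[
\delta=\frac1y\int_0^tvy\le\frac1t\int_0^ts\big(\tfrac25+\tfrac14s\big)\diff s=\frac t5+\frac{t^2}{12}.
\]
Thus $3M'(3)=\GG[\delta](3)\le L\big(\frac1{20}+\frac5{288}\big)<0.147$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(iii)]
Write $N_p:=N(p,p-1)=\int_\pi^\infty e^{-p\phi}\diff x$. By parts (i) and (ii) of the theorem, four signs are needed.

\emph{$I'(3)<0$.} By \eqref{e:N} and \eqref{e:mu},
\[
N_3\ge\frac{32}{3\pi^3}\Big(\frac78\zeta(3)-1\Big)>0.0178,\qquad \mu(3)\ge3\log\pi+\tfrac{17}{12}>4.85 .
\]
So $-3S'(3)=\sqrt3\,N_3\,\mu(3)>0.149>3M'(3)$.

\emph{$I'(4)>0$.} Since $M'$ vanishes at infinity, Lemma~\ref{l:one}(i) gives $4M'(4)>0.55/8>0.068$. We have $(4\phi-\frac12)e^{-\phi}\le4e^{-9/8}$, and $N_3\le2/(3\pi^3)$ by \eqref{e:N}. Hence
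\[
-4S'(4)=2\int_\pi^\infty\big(4\phi-\tfrac12\big)e^{-4\phi}\diff x\le8e^{-9/8}N_3<0.056 .
\]

\emph{$I''(4)>0$.} In \eqref{e:fold} with $\lambda=3$, the power series of the term $k=1$ shows that $W(w)\ge W(0)+20w^2x_1^{-6}$. Therefore
\[
N_4\ge\Big(\frac\pi{16}-\frac6{\pi^3}\Big)+\frac{10}{x_1^6}\Big(\frac{\pi^3}{32}-\frac{15\pi}{64}\Big)>0.00284+0.00021>0.003 .
\]
By \eqref{e:mu}, $\mu(4)\ge4\log\pi+\frac56+\frac{24}{55}>5.84$. So \eqref{e:S} gives
\[
16S''(4)\ge2N_4\big(\mu(4)^2-\tfrac12\big)>0.2>-16M''(4).
\]

\emph{$I''(5)<0$.} For $\phi\ge1$ we have $(5\phi-\frac12)^2e^{-\phi}\le100e^{-2.1}$, and $N_4\le1/(8\pi^3)$ by \eqref{e:N}. Hence
\[
25S''(5)\le100\sqrt5\,e^{-2.1}N_4<0.111<\frac{0.57}5<-25M''(5).\qedhere
\]
\end{proof}

\subsection{Hidden convexity}

Although $I_a$ is never convex, a change of variable makes it so.

\begin{theorem}[Convexity in $1/p^2$]\label{t:hidden}
The function $I_a$ is a strictly convex function of $1/p^2$ for $p\in(a,\infty)$ if $a\ge1$, and for $p\in[2,\infty)$ if $0<a<1$.
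\end{theorem}

\begin{proof}
The derivative of $I_a$ with respect to $1/p^2$ is $-\frac12p^2DI_a$. So it suffices to show that $(D+2)DI_a>0$. By \eqref{e:DG} and Proposition~\ref{p:B}(iii),
\[
(D+2)DM=\GG[b\delta^2+2\delta-t\delta']>0 .
\]
By \eqref{e:S},
\[
(D+2)DS=S\,\langle Y^2-3Y-b\rangle\ge S\,\big(\mu(\mu-3)-b\big).
\]
If $a\ge1$, this is positive by Proposition~\ref{p:side}. If $a<1$ and $p\ge2$, then \eqref{e:mu} and \eqref{e:beta2} give $\mu>\frac{16}7+1+\frac8{21}-\frac12=\frac{19}6$. Hence $\mu(\mu-3)>\frac{19}{36}>b$.
\end{proof}

\begin{remark}
The variable $1/p^2$ cannot be replaced by $1/p$. Indeed, the expansion $I(p)=L_1\big(1-\frac3{20p}-\frac{13}{1120p^2}+O(p^{-3})\big)$ from \cite{BBL} has a negative quadratic coefficient.\qede
\end{remark}

\section{Applications}\label{s:app}

\subsection{Ball's integral inequality}

Theorem~\ref{t:hidden} replaces the maximum in the inequalities of \cite{Ball,CKT} by a convex combination.

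\begin{corollary}\label{c:ball}
Let $0<a<2$. Then for every $p>2$,
\[
I_a(p)<\frac4{p^2}\,I_a(2)+\Big(1-\frac4{p^2}\Big)L_a .
\]
\end{corollary}

\begin{proof}
The function $s\mapsto I_a(s^{-1/2})$ is strictly convex on $(0,\frac14]$ and tends to $L_a$ at $0$. So it lies strictly below its chord on $(0,\frac14)$.
\end{proof}

For $a=1$ we have $I(2)=\pi/\sqrt2>\sqrt{3\pi/2}$, and Ball's inequality follows.

\subsection{Khinchin's inequality on the sphere}

Let $\xi_1,\xi_2,\dots$ be independent random vectors, uniformly distributed on the unit sphere of $\RR^3$. For a unit vector $\theta\in\RR^n$, put $Z_\theta:=\sum_j\theta_j\xi_j$. The problem is to maximize $\EE|Z_\theta|^{-a}$ over $n$ and $\theta$. It is meaningful for $0<a<2$, since $|\xi_1+\xi_2|^2$ is uniform on $[0,4]$. The two natural candidates are
\[
C_2:=\EE\Big|\frac{\xi_1+\xi_2}{\sqrt2}\Big|^{-a}=\frac{2^{-b}}{1-b},\qquad
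C_\infty:=\EE\Big|\frac G{\sqrt3}\Big|^{-a}=\Big(\frac32\Big)^b\,\frac{\Gamma(\frac32-b)}{\Gamma(\frac32)},
\]
where $G$ is a standard Gaussian vector in $\RR^3$.

The case $a=1$ is Ball's theorem. The range $0<a<1$ was settled in \cite{CKT}, and the analogous problem in $\RR^4$ in \cite{CST}. We are not aware of an earlier treatment of the range $1<a<2$. The use of H\"older's inequality below, and the separate treatment of one large coefficient, follow \cite{Ball}.

\begin{theorem}[Sharp Khinchin inequality]\label{t:khin}
Let $\theta\in\RR^n$ be a unit vector.
\begin{enumerate}
\item If $0<a<2$ and $\max_j\theta_j^2\le\frac12$, then
$\EE|Z_\theta|^{-a}\le C_\infty+4(C_2-C_\infty)\sum_j\theta_j^6$.
\item If $1\le a<2$, then $\EE|Z_\theta|^{-a}\le C_2$. Equality holds if and only if $\theta$ has exactly two nonzero coordinates, and they have the same absolute value.
\end{enumerate}
\end{theorem}

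\begin{proof}
(i): Let $Z$ be a rotation invariant random vector in $\RR^3$ with characteristic function $f(|\cdot|)$, and suppose that $\int_0^\infty|f(x)|x^{a-1}\diff x<\infty$. We have $\Gamma(b)|Z|^{-a}=\int_0^\infty s^{b-1}e^{-s|Z|^2}\diff s$ and $\EE e^{-s|Z|^2}=\EE f(\sqrt{2s}\,|G|)$. Fubini's theorem therefore gives
\[
\EE|Z|^{-a}=K\int_0^\infty f(x)\,x^{a-1}\diff x,\qquad K:=\frac{2^{1-b}\,\EE|G|^{-a}}{\Gamma(b)} .
\]
The choices $f(x)=\sinc^2(x/\sqrt2)$ and $f(x)=e^{-x^2/6}$ show that $C_2=KI_a(2)$ and $C_\infty=KL_a$.

For $Z_\theta$ we have $f(x)=\prod_j\sinc(\theta_jx)$, and we may discard the zero coordinates. Apply H\"older's inequality with exponents $\theta_j^{-2}\ge2$, and then the arithmetic--geometric mean inequality:
\[
\int_0^\infty|f(x)|\,x^{a-1}\diff x\le\prod_jI_a(\theta_j^{-2})^{\theta_j^2}\le\sum_j\theta_j^2\,I_a(\theta_j^{-2}).
\]
Corollary~\ref{c:ball} now gives (i).

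(ii): We first check that $C_\infty<C_2$. The ratio $C_\infty/C_2=3^b(1-b)\Gamma(\frac32-b)/\Gamma(\frac32)$ equals $\sqrt{3/\pi}<1$ at $b=\frac12$. Its logarithmic derivative in $b$ is
\[
\log3-\Big(\frac1s+\psi\big(s+\tfrac12\big)\Big),\qquad s:=1-b\in\big(0,\tfrac12\big].
\]
Since $\psi'(s+\frac12)<1/s<1/s^2$, the expression in parentheses is decreasing in $s$. So it is at least $2+\psi(1)>\log3$, and the ratio is decreasing in $b$.

If $\max_j\theta_j^2\le\frac12$, then $4\sum_j\theta_j^6\le1$, with equality only for the vectors described in (ii). So (i) settles this case.

Suppose instead that $\theta_1^2>\frac12$, and let $q:=2-a\in(0,1]$. For $h\in\RR^3$ with $|h|=s>0$, the variable $|\xi_1+h|^2$ is uniform on $[(1-s)^2,(1+s)^2]$. Hence
\[
\EE|\xi_1+h|^{-a}=\frac{(1+s)^q-|1-s|^q}{2qs}\le\frac{2^{q-1}}q .
\]
Indeed, the numerator is at most $2^qs$ by convexity on $[0,1]$, and at most $2^q$ by subadditivity on $[1,\infty)$. The bound also holds for $h=0$, by continuity. Conditioning on $\xi_2,\dots,\xi_n$, we conclude that
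\[
\EE|Z_\theta|^{-a}\le|\theta_1|^{-a}\,\frac{2^{q-1}}q<2^b\,\frac{2^{q-1}}q=C_2 .\qedhere
\]
\end{proof}

\begin{example}[Cube slicing]
Let $V(\theta)$ be the $(n-1)$-dimensional volume of $[-\frac12,\frac12]^n\cap\theta^\perp$. It is classical (see \cite{Ball}) that
\begin{equation}\label{e:slice}
V(\theta)=\frac2\pi\int_0^\infty\prod_j\sinc(\theta_jx)\diff x .
\end{equation}
For $a=1$ we have $K=2/\pi$. So for unit vectors with $\max_j\theta_j^2\le\frac12$, Theorem~\ref{t:khin}(i) reads
\[
V(\theta)\le\sqrt{6/\pi}+4\big(\sqrt2-\sqrt{6/\pi}\big)\sum_j\theta_j^6 .
\]
This is exact at Ball's extremal section, and asymptotically exact for the main diagonal as $n\to\infty$. Other quantitative forms of Ball's theorem are given in \cite{CNT,MR}.\qede
\end{example}

\subsection{Diagonal sections of the cube}

Let $\sigma_n$ be the value of $V$ at $\theta=(1,\dots,1)/\sqrt n$. Bartha, Fodor and Gonz\'alez Merino \cite{BFG} proved that $\sigma_n$ is increasing for $n\ge3$, in part by interval arithmetic. The shape theorem also controls the second differences.

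\begin{corollary}\label{c:diag}
We have $\sigma_{n-1}+\sigma_{n+1}<2\sigma_n$ for every $n\ge6$, but not for $n=5$.
\end{corollary}

\begin{proof}
Take $a=1$. By \eqref{e:slice}, for $k\ge2$ we have $|\frac\pi2\sigma_k-M(k)|\le S(k)$, and $\frac\pi2\sigma_k=I(k)$ when $k$ is even. For even $n\ge6$, the strict concavity of $I$ on $[5,\infty)$ gives
\[
\tfrac\pi2(\sigma_{n-1}+\sigma_{n+1})\le I(n-1)+I(n+1)<2I(n)=\pi\sigma_n .
\]
Let $n\ge7$ be odd. By \eqref{e:N}, $S(k)\le\frac{\sqrt6}{16}\pi^{1-k}$ for $k\ge6$. Together with Lemma~\ref{l:one}(i), this gives
\[
\tfrac\pi2(2\sigma_n-\sigma_{n-1}-\sigma_{n+1})
\ge\frac{0.57}{(n+1)^3}-\frac{\sqrt6}{16}\Big(1+\frac1\pi\Big)^2\pi^{2-n}.
\]
At $n=7$ the first term exceeds $0.0011$ and the second is below $0.0009$. Their ratio increases with $n$. Finally, $\sigma_4=\frac43$, $\sigma_5=\frac{115\sqrt5}{192}$ and $\sigma_6=\frac{11\sqrt6}{20}$, so $\sigma_4+\sigma_6>2.680>2\sigma_5$.
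\end{proof}

A strictly concave convergent sequence is strictly increasing. Since $\sigma_3=\frac{3\sqrt3}4<\sigma_4<\sigma_5$, this also reproves the theorem of \cite{BFG}.

\section{Concluding comments}

The function $\sinc$ is the Fourier transform of the uniform measure on the sphere of $\RR^3$. Other spheres lead to the normalized Bessel functions $j_\nu(x):=\Gamma(\nu+1)(2/x)^\nu J_\nu(x)$, and inequalities for their integrals underlie the results of \cite{OP,CST}. The system \eqref{e:ode} has an analogue for every order. However, Lemma~\ref{l:side} uses the periodicity of $|\sin x|$, and we have not been able to answer the following question.

\begin{problem}
Let $\nu>-\frac12$ and $a>0$. Is $p\mapsto p^{a/2}\int_0^\infty|j_\nu(x)|^px^{a-1}\diff x$ first convex and then concave on the interval $p>a/(\nu+\frac12)$?
\end{problem}

Theorem~\ref{t:main} gives an affirmative answer for $\nu=\frac12$.

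\begin{thebibliography}{99}

\bibitem{ABMY} F.J. Arag\'on Artacho, J.M. Borwein, V. Mart\'in-M\'arquez and L. Yao, ``Applications of convex analysis within mathematics'', \emph{Mathematical Programming}, vol.~148, pp.~49--88, 2014; arXiv:1302.1978.

\bibitem{BacBor} M. Ba\v c\'ak and J.M. Borwein, ``On difference convexity of locally Lipschitz functions'', \emph{Optimization}, vol.~60, pp.~961--978, 2011.

\bibitem{Ball} K. Ball, ``Cube slicing in $\RR^n$'', \emph{Proceedings of the American Mathematical Society}, vol.~97, pp.~465--473, 1986.

\bibitem{BFG} F.\'A. Bartha, F. Fodor and B. Gonz\'alez Merino, ``Central diagonal sections of the $n$-cube'', \emph{International Mathematics Research Notices}, no.~4, pp.~2861--2881, 2021.

\bibitem{BBL} D. Borwein, J.M. Borwein and I.E. Leonard, ``$L_p$ norms and the sinc function'', \emph{American Mathematical Monthly}, vol.~117, pp.~528--539, 2010.

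\bibitem{CKT} G. Chasapis, H. K\"onig and T. Tkocz, ``From Ball's cube slicing inequality to Khinchin-type inequalities for negative moments'', \emph{Journal of Functional Analysis}, vol.~281, article 109185, 2021.

\bibitem{CNT} G. Chasapis, P. Nayar and T. Tkocz, ``Slicing $\ell_p$-balls reloaded: stability, planar sections in $\ell_1$'', \emph{Annals of Probability}, vol.~50, pp.~2344--2372, 2022.

\bibitem{CST} G. Chasapis, S. Singh and T. Tkocz, ``Haagerup's phase transition at polydisc slicing'', \emph{Analysis \& PDE}, vol.~17, pp.~2509--2539, 2024.

\bibitem{KOS} R. Kerman, R. Ol'hava and S. Spektor, ``An asymptotically sharp form of Ball's integral inequality'', \emph{Proceedings of the American Mathematical Society}, vol.~143, pp.~3839--3846, 2015; arXiv:1708.08099.

\bibitem{KK} H. K\"onig and A. Koldobsky, ``On the maximal perimeter of sections of the cube'', \emph{Advances in Mathematics}, vol.~346, pp.~773--804, 2019.

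\bibitem{MR} J. Melbourne and C. Roberto, ``Quantitative form of Ball's cube slicing in $\RR^n$ and equality cases in the min-entropy power inequality'', \emph{Proceedings of the American Mathematical Society}, vol.~150, pp.~3595--3611, 2022.

\bibitem{NP} F.L. Nazarov and A.N. Podkorytov, ``Ball, Haagerup, and distribution functions'', in \emph{Complex Analysis, Operators, and Related Topics}, Operator Theory: Advances and Applications, vol.~113, Birkh\"auser, pp.~247--267, 2000.

\bibitem{OP} K. Oleszkiewicz and A. Pe\l czy\'nski, ``Polydisc slicing in $\mathbb C^n$'', \emph{Studia Mathematica}, vol.~142, pp.~281--294, 2000.

\end{thebibliography}

\end{document}
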